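\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NG}{\mathcal{N}_{\mathcal{G}}}
\newcommand{\Lift}{\mathcal{L}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A sharp GMRES estimate for BDDC deluxe solvers of the\\ fully implicit, mass-lumped Bidomain model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
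We study GMRES, preconditioned by Balancing Domain Decomposition by Constraints with deluxe scaling, for the non-symmetric Jacobian of the fully implicit cardiac Bidomain model on structured hexahedral subdomains. We assume a lumped mass matrix, a positive effective reaction coefficient, and gating variables that either obey an affine equation or carry no primal averages. The preconditioned operator then has real spectrum, even if the Jacobian is not coercive. If face averages are added to the vertex and edge constraints wherever the better conducting medium changes, GMRES needs $O(1+\log(H/h))$ iterations for a fixed tolerance. We prove that this order cannot be lowered. The constants depend on the anisotropy and on bounds for the ionic terms, but not on the conductivity jumps. They do not deteriorate as the time step tends to zero, and no condition links $H$ and $h$. A slightly weaker estimate is proved for coercive Jacobians with a consistent mass matrix.
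\end{abstract}

\section{Introduction}

Computer simulations of the heart are widely used to study the onset of arrhythmias and the effects of ischemia. The reference description of the electrical activity of the tissue is the Bidomain model \cite{CPS}. Its discretization requires thousands of time steps per heartbeat, each involving large ill-conditioned systems. One therefore looks for parallel solvers whose convergence is insensitive to the mesh size $h$, the subdomain size $H$, the time step $\tau$ and the heterogeneity of the tissue.

Balancing Domain Decomposition by Constraints (BDDC) \cite{Dohrmann} was applied to the symmetric semi-implicit Bidomain system in \cite{Zampini}. For a decoupled implicit scheme with the deluxe scaling of \cite{DW}, a condition number bound was proved in \cite{HPS}. It is cubic in
\[
\Lambda:=1+\log(H/h)
\]
and grows like $H^2/\tau$. When potentials and gating variables are computed together, the Jacobian is non-symmetric. This case was studied by Huynh \cite{Huynh}, using the techniques of Tu and Li \cite{TuLi}. Theorem 5.1 of \cite{Huynh} bounds the relative residual after $m$ GMRES steps by $(1-c^2/C)^{m/2}$. For conductivities of size $\sigma$, the constant $C$ contains a factor of order
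\begin{equation}\label{old}
\Big(1+\frac{H^2}{\tau\sigma}\Big)\Lambda^3
\end{equation}
for the deluxe scaling, with $\Lambda^2$ in place of $\Lambda^3$ for the $\rho$-scaling. The resulting iteration bound is at least linear in this factor. Moreover, $c$ is positive only while a multiple of $H^2/h$ stays below one, so the theorem gives no information as $h\to0$ with $H$ and $\tau$ fixed.

Two recent papers treat related problems. For a scalar reaction-diffusion equation in the plane with a complex coefficient, \cite{TZZ} obtains a GMRES bound that is uniform in this coefficient, provided the subdomains are small enough. For a symmetric mixed discretization of the cell-by-cell cardiac model, \cite{CKPZ} proves an $O(\Lambda^2)$ condition number bound independent of $\tau$.

The present work improves the theorem of \cite{Huynh} in four ways. Throughout, the subdomains are mapped cubes.
\begin{enumerate}
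\item We replace the factor \eqref{old} by $(1+\beta)\Lambda^2$ (Lemma \ref{projection}). The explicit number $\beta$ is zero unless the better conducting medium changes across a face that has no primal average.
\item For a lumped mass matrix and deluxe scaling, we bound the relative residual by $C\exp(-cm/(\sqrt{1+\beta}\,\Lambda))$ for all $H$ and $h$ (Theorem \ref{main}). The iteration count is thus proportional to the square root of the new factor. We assume that one nodal coefficient is positive, and that the gating equation is affine (as in \cite{Huynh}) or has no primal averages. Coercivity is not needed.
\item Examples show that the dependence of this rate on $H/h$ is optimal, that $\beta$ cannot be removed from the spectral bound, and that the $\rho$-scaling is not uniform in $\tau$ under general jumps (Theorem \ref{lower}).
\item For coercive Jacobians we prove a slightly weaker rate, again for all $H$ and $h$, which covers the consistent mass matrix and the $\rho$-scaling (Theorem \ref{general}).
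\end{enumerate}

The key to the second result is that the deluxe average commutes with the nodewise elimination of the gating variables. Hence BDDC has an invariant subspace on which it is self-adjoint. This is close in spirit to the benign subspaces used for saddle point problems, as in \cite{CKPZ}. The algebraic treatment of the deluxe weights follows \cite{DW,BPSWZ}, and boundary layer cutoffs were used in substructuring theory in \cite{PS}. Lower bounds for condition numbers of three-dimensional substructuring methods go back to \cite{BH}; our first example bounds the number of iterations.

Sections \ref{model} and \ref{discrete} describe the model and its discretization, and Section \ref{dd} the preconditioner. All estimates are stated and proved in Section \ref{rate}.

\section{The cardiac electrical model}\label{model}

\subsection{Bidomain model}
Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The intra- and extracellular potentials $u_i,u_e$, their difference $v=u_i-u_e$ and the gating variables $w\in\mathbb R^{N_w}$ satisfy
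\[
\begin{aligned}
\chi C_m\partial_tv-\operatorname{div}(D_i\nabla u_i)+\Ion(v,w)&=I^i_{\rm app},\\
-\chi C_m\partial_tv-\operatorname{div}(D_e\nabla u_e)-\Ion(v,w)&=I^e_{\rm app},\\
\partial_tw-R(v,w)&=0,
\end{aligned}
\]
with insulating boundary conditions and compatible applied currents. Here $\chi C_m>0$ is the membrane capacitance per unit volume, and the tensors $D_{i,e}(x)$ are symmetric positive definite.

\subsection{Ionic current model}
We allow any differentiable $\Ion$ and $R$. The example considered in \cite{Huynh} is the Rogers--McCulloch model, for which $N_w=1$ and
\[
\Ion=G\,v\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+\eta_1vw,\qquad R=\eta_2\Big(\frac v{v_p}-w\Big).
\]

\section{Space discretization and implicit time scheme}\label{discrete}

\subsection{Mesh and subdomains}
We split $\Omega$ into non-overlapping subdomains $\Omega_1,\dots,\Omega_N$. Each is the image of the cube $Q=(0,H)^3$, carrying a uniform grid of step $h\le H/2$, under a bi-Lipschitz map that is trilinear on every cell. Two subdomains meet, if at all, in a vertex, a whole edge or a whole face, whose nodes are matched by an isometry of $Q$. This includes the slab and ellipsoid geometries of \cite{Huynh}.

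The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the bi-Lipschitz constants and on the largest number of subdomains sharing a node. We write $A\simeq B$ for a two-sided bound.

All unknowns are approximated by isoparametric $Q_1$ elements, and $I^h$ is the nodal interpolant. By $(\cdot,\cdot)_j$ we denote either the $L^2(\Omega_j)$ product (consistent mass) or its lumped version $\sum_xm_x^{(j)}f(x)\cdot g(x)$, where $m_x^{(j)}\simeq h^3$ is the integral over $\Omega_j$ of the basis function of the node $x$. The two norms are equivalent on finite element functions. Lumping is used in \cite{HPS}. It also gives the symmetry of $M\,\partial\Ion/\partial v$, with $M$ the mass matrix, which is used in \cite[Section 3.3]{Huynh}.

For $\star=i,e$, let $\sigma_j^\star$ be the supremum over $\Omega_j$ of the largest eigenvalue of $D_\star$. These numbers may jump arbitrarily, and independently in the two media.

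\subsection{The Jacobian and its reduced form}
We use the Backward Euler scheme, nodal interpolation of the ionic terms and Newton's method. Let $I_v$, $I_w$ (a row), $R_v$ (a column) and $R_w$ be the nodal values of the derivatives of $\Ion$ and $R$ at the current iterate. Products with these quantities are taken node by node.

From now on $s=(u,w)$, with $u=(u_i,u_e)$, is the Newton increment, and $\phi=(\varphi,\psi)$ is a test function. We put $u_v=u_i-u_e$ and $J=I-\tau R_w$. The Jacobian is assembled from the forms
\begin{equation}\label{jac}
\begin{aligned}
a^{(j)}(s,\phi)={}&\tau\sum_{\star=i,e}\int_{\Omega_j}D_\star\nabla u_\star\cdot\nabla\varphi_\star
+\big((\chi C_m+\tau I_v)u_v+\tau I_ww,\varphi_v\big)_j\\
&+(Jw-\tau R_vu_v,\psi)_j .
\end{aligned}
\end{equation}
When $J$ is invertible, we define at each node
\[
q=\tau J^{-1}R_v,\qquad \gamma=\chi C_m+\tau I_v+\tau I_wq,\qquad \omega(s)=w-qu_v ,
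\]
and call $\gamma$ the \emph{effective reaction coefficient}. Substituting $w=\omega(s)+qu_v$ in \eqref{jac} gives
\begin{equation}\label{split}
a^{(j)}(s,\phi)=a_0^{(j)}(u,\varphi)+(J\omega(s),\psi)_j+(\tau I_w\omega(s),\varphi_v)_j,
\end{equation}
where
\[
a_0^{(j)}(u,\varphi)=\tau\sum_{\star=i,e}\int_{\Omega_j}D_\star\nabla u_\star\cdot\nabla\varphi_\star+(\gamma u_v,\varphi_v)_j .
\]
For a lumped mass matrix, the \emph{reduced form} $a_0^{(j)}$ is symmetric.

\section{Dual-primal iterative substructuring}\label{dd}

\subsection{Interface spaces}
Let $\Gamma$ be the set of nodes that belong to at least two subdomains, and let $\Gamma_j=\Gamma\cap\partial\Omega_j$. All other nodes are called interior. We partition $\Gamma$ into classes: vertices, edges $\E$ and faces $\F$. All nodes of a class $\G$ belong to the same set $\NG$ of subdomains. An edge or a face consists of the nodes of an open edge or face of a subdomain, possibly together with nodes of its relative boundary that lie on $\partial\Omega$. We assume that the closure of every face contains an edge. We write $\bar f_\G$ for the arithmetic mean of the nodal values of $f$ on $\G$, and $R_\G^T$ for the extension by zero from $\G$ to $\Gamma_j$.

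Let $W$ be the space of families $s=(s_j)$ of nodal vectors on the sets $\Gamma_j$, and let $\Wh$ be the subspace of continuous families. The space $\Wt$ consists of the families whose \emph{primal} quantities agree between subdomains. All vertex values, and the averages of $u_i$ and $u_e$ on all edges, are primal. The averages of $u_i$ and $u_e$ on any set of faces may be added. The averages of $w$ may be added on classes where those of the potentials are primal. Thus $\Wt=\Wt_0\times\Wt_w$, where the factors contain the potentials and the gating variables.

Let $\mathcal H_js_j$ be the extension of $s_j$ to $\Omega_j$ such that $a^{(j)}(\mathcal H_js_j,\phi)=0$ whenever $\phi$ vanishes on $\Gamma_j$. The local Schur complement is the form
\begin{equation}\label{schur}
S^{(j)}(s_j,\phi_j)=a^{(j)}(\mathcal H_js_j,z),\qquad z\text{ any extension of }\phi_j .
\end{equation}
We put $S=\sum_jS^{(j)}$.

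\subsection{Scaling and BDDC preconditioner}
A scaling assigns to each edge and face $\G$ matrices $D_\G^{(k)}$, $k\in\NG$, whose sum is the identity. The average $E_D:\Wt\to\Wh$ keeps the vertex values and equals $\sum_kD^{(k)}_\G s_k|_\G$ on $\G$. The deluxe scaling is
\[
D_\G^{(k)}=\Big(\sum_{l\in\NG}S_\G^{(l)}\Big)^{-1}S_\G^{(k)},
\]
where $S^{(l)}_\G$ is the principal submatrix of $S^{(l)}$ associated with all unknowns on $\G$. The $\rho$-scaling multiplies $u_\star$ by $\delta_k^\star=\sigma_k^\star/\sum_{l\in\NG}\sigma_l^\star$ and $w$ by $1/|\NG|$.

The constant $(u_i,u_e,w)=(1,1,0)$ lies in the left and right kernels of $S$ and is fixed by $E_D$. We therefore take $\Wh$ and $\Wt$ modulo this vector. The BDDC preconditioned operator $T=\widetilde R_{D,\Gamma}^T\widetilde S_\Gamma^{-1}\widetilde R_{D,\Gamma}\widehat S_\Gamma$ of \cite{Huynh} acts on $s\in\Wh$ by
\begin{equation}\label{T}
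Ts=E_D\tilde s,\qquad\text{where }\tilde s\in\Wt,\quad S(\tilde s,\phi)=S(s,E_D\phi)\quad\forall\phi\in\Wt .
\end{equation}
GMRES in a given Hilbert norm produces the preconditioned residuals $r_m=p(T)r_0$ of least norm, among the polynomials $p$ of degree at most $m$ with $p(0)=1$.

The same construction, applied to the reduced forms $a_0^{(j)}$, gives objects $S_0$, $E_0$, $T_0$ on the spaces of potentials $\Wh_0\subset\Wt_0\subset W_0$.

\section{Convergence rate estimate}\label{rate}

We write $\|\cdot\|$ and $|\cdot|_1$ for the $L^2$ norm and the $H^1$ seminorm on a subdomain. Fix a reference value $\gamma_0>0$ of the reaction coefficient and set
\[
\en{s}_j^2=\tau\sigma_j^i|u_i|_1^2+\tau\sigma_j^e|u_e|_1^2+\gamma_0\|u_v\|^2+\|w\|^2 .
\]
Let $\smax_j$ and $\smin_j$ be the larger and the smaller of $\sigma_j^i,\sigma_j^e$, and define the layer width
\[
d_j=\big(h^2+\tau\smin_j/\gamma_0\big)^{1/2}.
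\]
The \emph{dominant medium} of $\Omega_j$ is $e$ if $\sigma_j^e\ge\sigma_j^i$, and $i$ otherwise. A face between $\Omega_j$ and $\Omega_k$ is \emph{critical} if the two dominant media differ and the averages of the potentials on the face are not primal. With $d_{jk}=\max(d_j,d_k)$, let
\[
\beta=\max_{\text{critical faces}}\ \min\Big\{\frac H{d_{jk}},\ \frac{\tau\min(\smax_j,\smax_k)}{\gamma_0d_{jk}^2}\Big\},
\]
and let $\beta=0$ if no face is critical. Put $\mu=1$ for the deluxe scaling, and also for the $\rho$-scaling if $\sigma_j^i/\sigma_j^e$ does not depend on $j$. For the $\rho$-scaling in all other cases put $\mu=1+\max_j\gamma_0Hd_j/(\tau\smin_j)$. Our replacement for \eqref{old} is
\[
\Phi=\mu\,(1+\beta)\,\Lambda^2 .
\]

\begin{remark}\label{size}
Suppose that only vertex and edge constraints are used. For constant conductivities, $\Phi=\Lambda^2$ with both scalings. If $\sigma_j^i\le L\sigma_j^e$ for all $j$, then $\beta\le L$ whatever the jumps. Indeed, one side of a critical face has dominant medium $i$, and $\gamma_0d_j^2\ge\tau\smin_j$. In all cases, with $\ell^2=\tau\min_j\smin_j/\gamma_0$ and $d^2=h^2+\ell^2$,
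\[
\mu(1+\beta)\le(1+Hd/\ell^2)(1+H/d)\lesssim1+H^2/\ell^2 .
\]
So $\Phi$ is never of larger order than the factors in \cite{Huynh}. For the deluxe scaling, $\Phi\le(1+H/\ell)\Lambda^2$.
\end{remark}

The bound for the average will be applied both to $a^{(j)}$ and to $a_0^{(j)}$. We therefore state it for any local forms, with $N_w\ge0$, that satisfy the following condition.
\begin{itemize}
\item[(C)] There are $0<c_m\le c_M$ and $\theta\in[0,\pi/2)$ such that, for all $j$, $s$ and $\phi$,
\begin{gather*}
c_m\en{s}_j^2\le a^{(j)}(s,s)\le c_M\en{s}_j^2,\\
\tfrac12|a^{(j)}(s,\phi)-a^{(j)}(\phi,s)|\le\tan\theta\;a^{(j)}(s,s)^{1/2}a^{(j)}(\phi,\phi)^{1/2}.
\end{gather*}
\end{itemize}
Under (C) we write $|s|_S^2=S(s,s)$ and $M_\theta=1+\tan\theta$. The seminorm $\en{\cdot}_j$ vanishes only on multiples of $(1,1,0)$, and the edge constraints tie these constants together. Hence $\mathcal H_j$, the deluxe weights and $T$ are well defined, and $|\cdot|_S$ is a norm on $\Wt$. On $\Wh$ it is the $B_\Gamma$-norm of \cite{Huynh} divided by $\sqrt2$.

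\begin{lemma}\label{projection}
Under {\rm(C)}, for the deluxe scaling and for the $\rho$-scaling,
\[
|E_Ds|_S^2\lesssim M_\theta^4\,\frac{c_M}{c_m}\,\Phi\,|s|_S^2\qquad\forall s\in\Wt .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: scalar tools.} Let $f$ be a finite element function on a subdomain, which we identify with $Q$. Put $\|f\|_1^2=|f|_1^2+H^{-2}\|f\|^2$ and $N_d(f)=d^2|f|_1^2+\|f\|^2$. We quote the edge and face estimates of \cite[Section 4.6]{TW}. For every edge of $Q$,
\begin{equation}\label{edge}
h\sum_{x\in\overline\E}f(x)^2\lesssim\Lambda\|f\|_1^2 .
\end{equation}
For every face there is a finite element function $0\le\vartheta\le1$, equal to $1$ at the nodes of $\F$ and to $0$ at all other nodes of $\partial Q$, such that
\begin{equation}\label{face}
|\vartheta|_1^2\lesssim H\Lambda,\qquad|I^h(\vartheta f)|_1^2\lesssim\Lambda^2\|f\|_1^2 .
\end{equation}
By \eqref{edge}, this remains true if $\F$ contains nodes of its relative boundary.

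Integrating the one-dimensional inequality $d\,g(t)^2\lesssim\int_0^H(g^2+d^2g'^2)$ over a face gives
\begin{equation}\label{trace}
dH^2\bar f_\F^{\,2}\lesssim d\|f\|_{L^2(\F)}^2\lesssim N_d(f),\qquad0<d\le H .
\end{equation}
Applying \eqref{edge} and \eqref{trace} to $f$ minus its mean over $Q$, and using the Poincar\'e inequality, we get
\begin{equation}\label{poinc}
\|f-\bar f_\F\|_1\lesssim|f|_1,\qquad h\sum_{x\in\E}(f(x)-\bar f_\E)^2+H(\bar f_\F-\bar f_\E)^2\lesssim\Lambda|f|_1^2 .
\end{equation}
For $h\le d\le H$ let $\mathcal C_df=I^h(\eta_df)$, where $\eta_d=(1-\operatorname{dist}(\cdot,\partial Q)/d)_+$. This function has the boundary values of $f$ and vanishes outside the boundary layer $U_d$ of width $2d$. Since $\eta_d$ varies by at most $h/d$ on a cell,
\begin{equation}\label{cut}
N_d(\mathcal C_df)\lesssim d^2|f|_1^2+\|f\|^2_{L^2(U_d)}\lesssim dH\|f\|_1^2 .
\end{equation}
The second inequality uses the one-dimensional inequality with $H$ in place of $d$. The first one and \eqref{face} give
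\begin{equation}\label{cuttheta}
N_d(\mathcal C_d\vartheta)\lesssim\Lambda dH^2 .
\end{equation}

\emph{Step 2: reduction to two claims.} By (C), $|a^{(j)}(s,\phi)|\le M_\theta\,a^{(j)}(s,s)^{1/2}a^{(j)}(\phi,\phi)^{1/2}$, and the same bound holds for $S^{(j)}$. With \eqref{schur} this gives, for every extension $z$ of $s_j$,
\begin{equation}\label{quasi}
c_m\en{\mathcal H_js_j}_j^2\le|s_j|_{S^{(j)}}^2\le M_\theta^2c_M\en{z}_j^2 .
\end{equation}
We identify $s_j=(u_j,w_j)$ with $\mathcal H_js_j$. Fix an edge or a face $\G$. For a vector $y$ on $\G$, let $[y]_k$ be the minimum of $\en{z}_k$ over all $z$ that equal $y$ on $\G$ and vanish at the other nodes of $\partial\Omega_k$. We claim:
\begin{itemize}
\item[(a)] $|R_\G^TD_\G^{(k)}y|^2_{S^{(j)}}\lesssim M_\theta^4c_M\,\mu\,[y]_k^2$ for all $j,k\in\NG$ and all $y$;
\item[(b)] there are vectors $y_k$, $k\in\NG$, with $y_j-y_k=s_j-s_k$ on $\G$ and
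\[
\sum_{k\in\NG}[y_k]_k^2\lesssim(1+\beta)\Lambda^2\sum_{k\in\NG}\en{s_k}_k^2 .
\]
\end{itemize}
The function $(s-E_Ds)_j$ vanishes at the vertices and equals $y_j-\sum_kD_\G^{(k)}y_k$ on $\G$. A subdomain has at most $18$ edges and faces, so (a), (b) and \eqref{quasi} imply the lemma.

\emph{Step 3: proof of {\rm(a)}.} For the deluxe scaling, $x=D_\G^{(k)}y$ solves $\sum_lS_\G^{(l)}x=S_\G^{(k)}y$. Testing with $x$ gives
\[
\sum_l|R_\G^Tx|^2_{S^{(l)}}\le M_\theta|R_\G^Ty|_{S^{(k)}}|R_\G^Tx|_{S^{(k)}} .
\]
Hence $|R_\G^Tx|_{S^{(j)}}\le M_\theta|R_\G^Ty|_{S^{(k)}}$, and \eqref{quasi} gives (a).

For the $\rho$-scaling, let $z$ realize $[y]_k$. Transfer it to $\Omega_j$ by the isometry of $Q$ that matches the nodes of $\G$. Then $z'=(\delta_k^iz_i,\delta_k^ez_e,z_w/|\NG|)$ extends $R_\G^TD_\G^{(k)}y$, and $\sigma_j^\star(\delta_k^\star)^2\le\sigma_k^\star$. If $\sigma^i_l/\sigma^e_l$ does not depend on $l$, then $\delta_k^i=\delta_k^e$, so $|z'_v|\le|z_v|$ and $\en{z'}_j\lesssim\en{z}_k$.

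Otherwise, apply $\mathcal C_d$ with $d=\min(d_k,H)$ to both potentials of $z'$. Since $z$ vanishes on a whole face of $Q$, we have $\|z_\star\|_1\lesssim|z_\star|_1$. By \eqref{cut}, the new extension $z''$ satisfies
\[
\en{z''}_j^2\lesssim\Big(\frac Hd+\frac{\gamma_0dH}{\tau\smin_k}\Big)\en{z}_k^2\lesssim\mu\,[y]_k^2 ,
\]
where we used $\gamma_0d_k^2\ge\tau\smin_k$. In both cases \eqref{quasi} gives (a).

\emph{Step 4: proof of {\rm(b)} for the gating variables and for edges.} As gating component of $y_k$ we take $w_k|_\G$. Its extension by zero to all other nodes has $L^2$ norm $\lesssim\|w_k\|$. It remains to treat the potentials.

On an edge take $y_k=u_k-\bar u_\E$, where the average is common to all subdomains. Let $z$ be the extension of $y_k$ by zero to all other nodes. By \eqref{poinc}, $|z_\star|_1^2\lesssim\Lambda|u_{k,\star}|_1^2$ for $\star=i,e$. Subtracting the mean does not increase a sum of squares, so $\|z_v\|^2\lesssim h^3\sum_{x\in\E}u_{k,v}(x)^2\lesssim\|u_{k,v}\|^2$. Thus $[y_k]_k^2\lesssim\Lambda\en{u_k}_k^2$.

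\emph{Step 5: proof of {\rm(b)} for a face.} Let $\F$ be shared by $\Omega_j$ and $\Omega_k$, with $d_j\le d_k$. Call a vector $y$ on $\F$ \emph{admissible} if
\[
\min([y]_j^2,[y]_k^2)\lesssim(1+\beta)\Lambda^2\big(\en{u_j}_j^2+\en{u_k}_k^2\big).
\]
It suffices to write $u_j-u_k$ as a sum of boundedly many admissible vectors. Each of them is then assigned to $y_j$ or to $-y_k$, according to which norm is smaller.

For $l=j,k$ write
\[
u_l=p_l\one+v_l\mathbf e_l,\qquad\one=(1,1),
\]
where $p_l$ is the potential of the dominant medium and $v_l=u_{l,v}$. Here $\mathbf e_l=(1,0)$ if the dominant medium is $e$, and $\mathbf e_l=(0,-1)$ otherwise. The other potential is $p_l\pm v_l$, so the inverse inequality gives
\begin{equation}\label{diag}
\en{u_l}_l^2\simeq\tau\smax_l|p_l|_1^2+\gamma_0N_{d_l}(v_l).
\end{equation}
This holds for all pairs of potentials on $\Omega_l$, so the two coordinates can be extended separately. Using $\vartheta$, or $\mathcal C_{d_l}\vartheta$ for the second coordinate when $d_l<H$, we find
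\begin{equation}\label{const}
[\one]_l^2\lesssim\tau\smax_lH\Lambda,\qquad[\mathbf e_l]_l^2\lesssim\gamma_0d_lH(H+d_l)\Lambda .
\end{equation}

We next show that
\begin{equation}\label{zeromean}
[u_l-\bar u_{l,\F}]_l^2\lesssim\Lambda^2\en{u_l}_l^2 .
\end{equation}
Extend the first coordinate by $I^h(\vartheta(p_l-\bar p_{l,\F}))$ and apply \eqref{face} and \eqref{poinc}. If $d_l\ge H$, the same extension works for the second coordinate. If $d_l<H$, use instead
\[
I^h(\vartheta v_l)-\bar v_{l,\F}\,\mathcal C_{d_l}\vartheta .
\]
By \eqref{face}, $N_{d_l}(I^h(\vartheta v_l))\lesssim\Lambda^2N_{d_l}(v_l)$. By \eqref{cuttheta} and \eqref{trace}, $\bar v_{l,\F}^{\,2}N_{d_l}(\mathcal C_{d_l}\vartheta)\lesssim\Lambda N_{d_l}(v_l)$. This proves \eqref{zeromean}.

What remains of $u_j-u_k$ is the constant $\bar u_{j,\F}-\bar u_{k,\F}$, which is zero if the face averages are primal. Otherwise choose an edge $\E\subset\overline\F$, and put $b_l=\bar p_{l,\F}-\bar p_{l,\E}$ and $c_l=\bar v_{l,\F}-\bar v_{l,\E}$. Since $\bar u_{j,\E}=\bar u_{k,\E}$,
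\[
\bar u_{j,\F}-\bar u_{k,\F}=b_j\one-b_k\one+c_j\mathbf e_j-c_k\mathbf e_k,\qquad c_j-c_k=\bar v_{j,\F}-\bar v_{k,\F}.
\]
By \eqref{poinc} and \eqref{diag},
\begin{equation}\label{bc}
\tau\smax_lHb_l^2+\gamma_0d_l^2Hc_l^2\lesssim\Lambda\en{u_l}_l^2 .
\end{equation}
With \eqref{const}, this shows that both vectors $b_l\one$ are admissible. If $d_j\ge H$, so are both vectors $c_l\mathbf e_l$. If $d_j<H$, we write
\[
c_j\mathbf e_j-c_k\mathbf e_k=(\bar v_{j,\F}-\bar v_{k,\F})\,\mathbf e_j+c_k(\mathbf e_j-\mathbf e_k).
\]
The first term is admissible because, by \eqref{const}, \eqref{trace} and $d_j\le d_l$,
\[
\bar v_{l,\F}^{\,2}[\mathbf e_j]_j^2\lesssim\gamma_0\Lambda N_{d_j}(v_l)\lesssim\Lambda\en{u_l}_l^2,\qquad l=j,k .
\]
The second term vanishes unless the face is critical, and then $\mathbf e_j-\mathbf e_k=\pm\one$. We may keep this term whole or split it in two. By \eqref{const} and \eqref{bc}, the respective costs are
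\[
\min_{l=j,k}[c_k\one]_l^2\lesssim\frac{\tau\min(\smax_j,\smax_k)}{\gamma_0d_k^2}\Lambda^2\en{u_k}_k^2,\qquad
[c_k\mathbf e_j]_j^2+[c_k\mathbf e_k]_k^2\lesssim\Big(1+\frac H{d_k}\Big)\Lambda^2\en{u_k}_k^2 .
\]
The cheaper choice is admissible by the definition of $\beta$.
\end{proof}

The main theorem does not assume (C) for the Jacobian. Its hypotheses are the following.
\begin{itemize}
\item[(A1)] The mass matrix is lumped.
\item[(A2)] $J$ is invertible at every node. For some $\Theta\ge1$, the nodal values of $\gamma$ lie in $[\gamma_0/\Theta,\gamma_0]$, and the eigenvalues of $D_\star$ on $\Omega_j$ lie in $[\sigma_j^\star/\Theta,\sigma_j^\star]$.
\item[(A3)] Either $R_v$ and $R_w$ are the same at all nodes, or no average of $w$ is primal.
\end{itemize}
Let $(f,g)_\Gamma=\sum_j\sum_{x\in\Gamma_j}m_x^{(j)}f_j(x)\cdot g_j(x)$ and $|u|_{S_0}^2=S_0(u,u)$. We define
\[
\|s\|_*^2=|u|_{S_0}^2+\|w\|_\Gamma^2,\qquad K=\max_{x\in\Gamma}\ \gamma^{-1/2}\max\big\{|q|,\ |\tau I_w+q^TJ|\big\}.
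\]

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and use the deluxe scaling. Then $T$ is well defined, and its spectrum is contained in a real interval $[1,\kappa]$ with
\[
\kappa\lesssim\Theta\,(1+\beta)\Big(1+\log\frac Hh\Big)^2 .
\]
For every initial residual and every $m\ge0$, GMRES in the norm $\|\cdot\|_*$ satisfies
\[
\|r_m\|_*\le4(1+K)^3\exp\Big(4-\frac{2m}{\sqrt\kappa}\Big)\|r_0\|_* .
\]
\end{theorem}

\begin{remark}
If the ionic derivatives and the anisotropy are bounded, then $\gamma=\chi C_m+O(\tau)$ and $K=O(\tau)$. So $\Theta$ and $K$ stay bounded as $\tau\to0$. For the Rogers--McCulloch model, (A3) holds with every choice of primal space, and the hypotheses of \cite[Lemma 3.1]{Huynh} give $\gamma\ge\chi C_m+\tau I_v>0$.

The theorem also covers non-coercive Jacobians. Take the values used in \cite{Huynh}: $\chi C_m=1$, $\tau=0.05$, $G=1.2$, $\eta_1=4.4$, $\eta_2=0.012$, $v_{th}=13$, $v_p=100$. At the state $v=100$, $w=0$ we have $\gamma\approx1.4$ and $\tau I_w=22$. The form \eqref{jac} is then negative on the constant increment $(1,0,-1)$.
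\end{remark}

\begin{remark}
The proof bounds the operator norm of a polynomial in $T$. A change of norm therefore affects only the prefactor. If (C) also holds, then by \eqref{quasi} both $|s|_S^2$ and $\|s\|_*^2$ are equivalent to the minimum of $\sum_j\en{z_j}_j^2$ over the extensions of $s$. Hence the same rate holds in the norm of \cite{Huynh}, with a prefactor that depends in addition on $\Theta$ and on the constants in (C).
\end{remark}

The next result shows that none of the factors in $\Phi$ can be dropped.

\begin{theorem}\label{lower}
Let $\Omega=(-H,H)^2\times(0,H)$ be split into four cubes with a uniform grid and lumped mass. Let $D_\star=\sigma_j^\star I$ on $\Omega_j$, and let the Newton iterate be constant, with $J$ invertible and $\gamma=\gamma_0$. The constants $c,C,n_0>0$ below are absolute.
\begin{itemize}
\item[(i)] Let all conductivities be equal and use the deluxe scaling, with or without face averages. If $H/h\ge n_0$ and $1\le m\le c(H/h)^{1/4}$, there is $r_0\ne0$ such that
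\[
\|r_m\|_*\ge\frac1{2(1+K)}\exp\Big(-\frac{Cm}\Lambda\Big)\|r_0\|_* .
\]
\item[(ii)] Let $(\sigma^i,\sigma^e)$ equal $(\smax,\smin)$ for $x_1<0$ and $(\smin,\smax)$ for $x_1>0$, with $\smax>\smin$, and use no face averages. Then $\lambda_{\max}(T_0)\ge c(1+\beta)$ for every scaling. For the deluxe scaling, this is also the largest eigenvalue of $T$.
\item[(iii)] Let $(\sigma^i,\sigma^e)$ equal $(\sigma,2\sigma)$ for $x_1<0$ and $(\sigma,\sigma)$ for $x_1>0$. With the $\rho$-scaling, $\lambda_{\max}(T_0)\ge c\mu\ge c\gamma_0Hh/(\tau\sigma)$, even if all face averages are primal.
\end{itemize}
\end{theorem}

Our last estimate dispenses with (A1) and (A3), at the price of coercivity and of a larger exponent.

\begin{theorem}\label{general}
Let the forms \eqref{jac} satisfy {\rm(C)}, with either mass matrix, and use the deluxe scaling or the $\rho$-scaling. Fix $\alpha\in(2\theta,\pi)$ and put $\nu=\frac12(1-\alpha/\pi)^{-1}$. Then GMRES in the norm $|\cdot|_S$ satisfies
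\[
|r_m|_S\le C(1+\log\Phi)\exp(-cm/\Phi^\nu)\,|r_0|_S ,
\]
where $c,C>0$ depend only on $\theta$, $\alpha$, $c_M/c_m$ and the shape constants.
\end{theorem}

Nodewise multiplication by a bounded function is bounded in $L^2$. So, for bounded ionic derivatives and anisotropy, (C) holds with $\gamma_0=\chi C_m$ and $\theta=O(\tau)$ for all $\tau\le\tau_0$. The threshold $\tau_0$ is independent of $h$, $H$ and the jumps. For small time steps, $\nu$ can thus be taken as close to $1/2$ as we wish.

\subsection{Proof of the upper bound}

We begin the proof of Theorem \ref{main} with the reduced problem. We regard $\Wt_0$, modulo constants $(c,c)$, as a Hilbert space with inner product $S_0$. By \eqref{T}, for any scaling $T_0=E_0E_0^*$ on $\Wh_0$. For $u\in\Wh_0$ we have $|u|_{S_0}^2=S_0(E_0^*u,u)$, and so $|u|_{S_0}\le|E_0^*u|_{S_0}$. This gives the familiar facts (see \cite{MS})
\begin{equation}\label{sym}
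T_0=T_0^*\ge I,\qquad\kappa:=\lambda_{\max}(T_0)=\|E_0\|^2 .
\end{equation}
By (A1) and (A2), the forms $a_0^{(j)}$ satisfy (C) with $\theta=0$ and $c_M/c_m\lesssim\Theta$. For the deluxe scaling, Lemma \ref{projection} gives $\kappa\lesssim\Theta(1+\beta)\Lambda^2$. This bound also applies to the symmetric problem of \cite{HPS}.

Define the lifting $\Lift u=(u,qu_v)$, whose range is the kernel of $\omega$. Let $E_m$ be the nodal average with weights $m_x^{(j)}/\sum_km_x^{(k)}$.

\begin{lemma}\label{commute}
Under the hypotheses of Theorem \ref{main}, $T$ is well defined, and for $s=(u,w)$ and $\phi=(\varphi,\psi)$ in $\Wt$,
\begin{equation}\label{schursplit}
S(s,\phi)=S_0(u,\varphi)+(J\omega(s),\psi)_\Gamma+(\tau I_w\omega(s),\varphi_v)_\Gamma .
\end{equation}
The potentials of $E_Ds$ are $E_0u$, and $\omega(E_Ds)=E_m\omega(s)$. Moreover, $\Lift\Wt_0\subset\Wt$ and $E_D\Lift=\Lift E_0$.
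\end{lemma}

\begin{proof}
In the equations that define $\mathcal H_j$, use \eqref{split} and first take $\varphi=0$. Since the mass is lumped, this gives $\omega=0$ at the interior nodes. The last two terms of \eqref{split} then vanish for every interior test function, so $u$ is the $a_0^{(j)}$-harmonic extension. Thus $\mathcal H_j$ is well defined, and \eqref{schursplit} holds on each subdomain.

The deluxe average $\hat s=(\hat u,\hat w)$ on $\G$ is defined by
\[
\sum_{j\in\NG}S^{(j)}\big(R_\G^T(\hat s-s_j),R_\G^T\phi\big)=0\qquad\text{for all }\phi\text{ on }\G .
\]
Taking $\varphi=0$ gives $\sum_jm_x^{(j)}\omega(\hat s-s_j)(x)=0$ at each $x\in\G$, that is, $\omega(\hat s)=E_m\omega(s)$. The last two terms of \eqref{schursplit} then sum to zero for every $\phi$. What is left is the equation of the deluxe average for $S_0$. So $\hat s$ exists and is unique, and $\hat u=E_0u$.

By (A3), $qu_v\in\Wt_w$ for $u\in\Wt_0$, and $J\Wt_w\subset\Wt_w$. This gives the claims about $\Lift$. Finally, let $S(s,\phi)=0$ for all $\phi\in\Wt$. The choice $\phi=(0,J\omega(s))$ gives $\omega(s)=0$, and then $\phi=s$ gives $|u|_{S_0}=0$. Hence \eqref{T} is uniquely solvable.
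\end{proof}

\begin{lemma}\label{triangular}
We have $T\Lift=\Lift T_0$ on $\Wh_0$. For each $s\in\Wh$ there is $y\in\Wh_0$ with
\[
(T-I)s=\Lift T_0y,\qquad|y|_{S_0}\le2(1+K)^2\|s\|_* .
\]
\end{lemma}

\begin{proof}
Let $P_0=I-E_0$ and $t=\tilde s-s$. By \eqref{T}, $(T-I)s=E_Dt$ and $S(t,\phi)=-S(s,\phi-E_D\phi)$. By Lemma \ref{commute}, the potentials of $\phi-E_D\phi$ are $P_0\varphi$, and its gating component is
\[
q(P_0\varphi)_v+(I-E_m)\omega(\phi).
\]
The second summand is orthogonal in $(\cdot,\cdot)_\Gamma$ to every continuous function, in particular to $J\omega(s)$. Hence \eqref{schursplit} gives
\[
S(t,\phi)=-S_0(u,P_0\varphi)-(g,(P_0\varphi)_v)_\Gamma,\qquad g=(\tau I_w+q^TJ)\,\omega(s).
\]
Let $f\in\Wt_0$ be the Riesz representative of $\varphi\mapsto(g,\varphi_v)_\Gamma$. Since $\|\gamma^{1/2}\varphi_v\|_\Gamma\le|\varphi|_{S_0}$,
\[
|f|_{S_0}\le K\|\omega(s)\|_\Gamma\le K(1+K)\|s\|_* .
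\]
We now have $S(t,\phi)=-S_0(P_0^*(u+f),\varphi)$. On the other hand, $S(\Lift z,\phi)=S_0(z,\varphi)$ for all $z\in\Wt_0$. By uniqueness, $t=-\Lift P_0^*(u+f)$.

Let $\Pi$ be the orthogonal projection onto $\Wh_0$. Then $E_0=\Pi E_0$, so $E_0E_0^*=T_0\Pi$, and
\[
(T-I)s=-\Lift E_0P_0^*(u+f)=\Lift\big[(T_0-I)u+T_0\Pi f-E_0f\big].
\]
If $s=\Lift u$, then $f=0$, which proves the first claim. In general, take
\[
y=(I-T_0^{-1})u+\Pi f-T_0^{-1}E_0f .
\]
By \eqref{sym}, $\|I-T_0^{-1}\|\le1$ and $\|T_0^{-1}E_0\|^2=\|T_0^{-1}\|\le1$. Therefore $|y|_{S_0}\le|u|_{S_0}+2|f|_{S_0}\le2(1+K)^2\|s\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{triangular}, $T$ acts as $T_0$ on the invariant subspace $\Lift\Wh_0$ and as the identity on the quotient. Apart from the eigenvalue $1$, the spectra of $T$ and $T_0$ therefore coincide.

Let $p(\lambda)=(1-\lambda)r(\lambda)$, where $r$ is a polynomial. Then $p(T)s=-\Lift T_0r(T_0)y$. Since $\|\Lift u\|_*\le(1+K)|u|_{S_0}$,
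\[
\|p(T)\|_*\le2(1+K)^3\max_{1\le\lambda\le\kappa}|\lambda r(\lambda)| .
\]
Let $k=\lceil\sqrt\kappa\,\rceil\le2\sqrt\kappa$. For $m<k$ the claim follows from $\|r_m\|_*\le\|r_0\|_*$. For $m\ge k$ take $r=p_1p_2$. The first factor is the Fej\'er polynomial of degree $k-1$, defined by
\[
p_1(\kappa\sin^2t)=\frac{\sin^2kt}{k^2\sin^2t}.
\]
It satisfies $p_1(0)=1$ and $|\lambda p_1(\lambda)|\le\kappa/k^2\le1$ on $[0,\kappa]$. The second factor is the Chebyshev polynomial of degree $m-k$ for $[1,\kappa]$, normalized by $p_2(0)=1$. On this interval,
\[
|p_2|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{m-k}\le2\exp\Big(4-\frac{2m}{\sqrt\kappa}\Big).
\]
Then $p$ has degree at most $m$ and $p(0)=1$, and the estimate follows.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
The interface consists of the edge $x_1=x_2=0$ and of four faces, each extending over $0\le x_3\le H$. Let $n=H/h$.

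(i) We show that the eigenvalues of $T_0$ are closely spaced in an interval $[C_1,c_1\Lambda^2]$. By reflection symmetry, the deluxe average $E_0$ is the arithmetic mean. For $0\le k\le n$ let $X_k\subset W_0$ consist of the pairs $(f,f)$ with nodal values $f=g(x_1,x_2)\cos(k\pi x_3/H)$. These cosines are the eigenvectors of the one-dimensional linear finite element Neumann problem, with eigenvalues
\[
\xi_k^2=\frac6{h^2}\,\frac{1-\cos(k\pi/n)}{2+\cos(k\pi/n)}\simeq\frac{k^2}{H^2}.
\]
The spaces $X_k$ and the space of pairs $(f,-f)$ form an $S_0$-orthogonal decomposition of $W_0$. Each of them is invariant under averaging. For odd $k$ all edge and face averages vanish on $X_k$, so $X_k\subset\Wt_0$. Both $X_k$ and its orthogonal complement in $\Wt_0$ are then invariant under $E_0$. Consequently $\lambda_k=\|E_0|_{X_k}\|^2$ is an eigenvalue of $T_0$ for odd $k$. Explicitly,
\[
\lambda_k=\max_g\frac{e_k(E_0g)}{e_k(g)},\qquad e_k(g)=\sum_{j=1}^4\min\int\big(|\nabla z_j|^2+\xi_k^2z_j^2\big),
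\]
where the minimum is over the bilinear finite element extensions $z_j$ of $g_j$ to the $j$-th square. We need three properties of these numbers.

First, $e_k\le e_{k+2}\le(\xi_{k+2}/\xi_k)^2e_k$. By the formula for $\xi_k$, this gives $|\log(\lambda_{k+2}/\lambda_k)|\lesssim1/k$.

Second, for $k\ge n/2$ we have $\xi_kh\simeq1$. Then $e_k(g)$ is equivalent to the sum of the squared nodal values of $g$, and so $\lambda_k\le C_1$.

Third, let $k_0\simeq\sqrt n$ be odd and let $\varrho=h\sqrt n\simeq1/\xi_{k_0}$. Let $g$ be the trace of the interpolant of $\log_+(\varrho/(r+h))$ in the first quadrant, where $r^2=x_1^2+x_2^2$, and zero in the other quadrants. Then $e_{k_0}(g)\lesssim\Lambda$. Consider an extension of $E_0g$ to the second quadrant and a radius $h\le r\le\varrho$. The extension vanishes at one end of the quarter circle of radius $r$. At the other end it is at least $\frac12\log_+(\varrho/(r+h))$, because this function of $r$ is convex. Integrating the angular derivative gives, for large $n$,
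\[
e_{k_0}(E_0g)\ge\frac1{2\pi}\int_h^{\varrho/2}\log^2\frac\varrho{2r}\,\frac{dr}r\gtrsim\Lambda^3 .
\]
Hence $\lambda_{k_0}\ge c_1\Lambda^2$.

As $k$ runs through the odd numbers from $k_0$ to $n$, the eigenvalue $\lambda_k$ crosses $\mathcal I=[C_1,c_1\Lambda^2]$ in relative steps $O(n^{-1/2})$. For large $n$, every point of $\mathcal I$ is therefore within $O(n^{-1/2}|\mathcal I|)$ of an eigenvalue that lies in $\mathcal I$. For a polynomial $p$ of degree at most $m$, Markov's inequality states that $\max_{\mathcal I}|p'|\le2m^2|\mathcal I|^{-1}\max_{\mathcal I}|p|$. If $m\le cn^{1/4}$ and $p(0)=1$, it follows that
\[
\max_{\operatorname{spec}T_0}|p|\ge\frac12\max_{\mathcal I}|p|\ge\frac12\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^m\ge\frac12e^{-Cm/\Lambda},\qquad\kappa'=\frac{c_1\Lambda^2}{C_1}.
\]
The second inequality is the extremal property of the Chebyshev polynomials.

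For a self-adjoint operator and a given $m$, there is a unit vector $u$ with $\min_p|p(T_0)u|_{S_0}=\min_p\max_{\operatorname{spec}T_0}|p|$; see \cite{GG}. Take $r_0=\Lift u$. Then $\|r_0\|_*\le1+K$, and $\|p(T)r_0\|_*\ge|p(T_0)u|_{S_0}$ by Lemma \ref{triangular}. This proves (i).

(ii) All the $d_j$ have the same value $d$. If $d>H/2$, then $\beta\le2$ and \eqref{sym} suffices. Otherwise let $\eta$ be the interpolant of $(1-r/d)_+$, and set
\[
u=(1,1-\eta)\ \text{ for }x_1<0,\qquad u=(\eta,0)\ \text{ for }x_1>0 .
\]
This function is continuous on the edge and across $x_2=0$, so its trace lies in $\Wt_0$. The dominant potential is constant on each side and $u_v=\eta$. Hence $|u|_{S_0}^2\lesssim\gamma_0d^2H$.

Let $z$ be the $a_0$-harmonic extension of $u-E_0u$. Let $\Omega_j$ and $\Omega_k$ be the left and right cubes in $x_2>0$, with common face $\F$. Both $z_j$ and $z_k$ vanish on $x_2=0$, and $z_j-z_k=(1-\eta)\one$ on $\F$. Take averages over $\F$ and use the Friedrichs inequality, \eqref{trace} and \eqref{diag}:
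\[
\frac12\le\bar z_{j,i}-\bar z_{k,e}-\bar z_{k,v}\lesssim\big((\tau\smax H)^{-1/2}+(\gamma_0dH^2)^{-1/2}\big)\,|u-E_0u|_{S_0}.
\]
Thus $|u-E_0u|_{S_0}^2\gtrsim\min(\tau\smax H,\gamma_0dH^2)=\beta\gamma_0d^2H\gtrsim\beta|u|_{S_0}^2$. We conclude by \eqref{sym} and Lemma \ref{triangular}.

(iii) Again all the $d_j$ equal $d$. If $d>H$, then $\mu\le3$, since $h\le H/2$. Otherwise let $u=(f,f)$ on the left cube in $x_2>0$, where $f$ interpolates $(x_2/H)\cos(\pi x_3/H)$, and let $u=0$ on the other cubes. All edge and face averages vanish, and $|u|_{S_0}^2\lesssim\tau\sigma H$. On the face of this cube in $x_1=0$ we have $(E_0u)_v=f/2-2f/3=-f/6$. By \eqref{diag} and \eqref{trace}, $|E_0u|_{S_0}^2\gtrsim\gamma_0dH^2$, and \eqref{sym} gives the claim.
\end{proof}

\subsection{Proof of the bound for coercive Jacobians}

Given Lemma \ref{projection}, Theorem \ref{general} requires only general tools: an identity used in \cite{TuLi}, a resolvent estimate, and Faber polynomials, which were applied to GMRES in \cite{BGT}.

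\begin{proof}[Proof of Theorem \ref{general}]
In this proof all constants may depend on the quantities listed in the theorem. Extend $S$ to a sesquilinear form on the complexified spaces. By (C),
\[
\operatorname{Re}S(s,s)=|s|_S^2,\qquad|\arg S(s,s)|\le\theta,\qquad|S(s,\phi)|\le M_\theta|s|_S|\phi|_S .
\]
Taking $\phi=s$ and $\phi=\tilde s$ in \eqref{T}, and using Lemma \ref{projection}, we obtain $S(s,Ts)=S(\tilde s,\tilde s)$ and $|s|_S\lesssim|\tilde s|_S\lesssim\Phi^{1/2}|s|_S$. Hence $S(s,Ts)/S(s,s)$ lies in a set
\[
\Sigma=\{z:\ |\arg z|\le2\theta,\ c_2\le|z|\le C_2\Phi\}.
\]
For $z\notin\Sigma$ it follows that $|S(s,(T-z)s)|\ge\operatorname{dist}(z,\Sigma)|s|_S^2$, and so $\|(T-z)^{-1}\|\le M_\theta/\operatorname{dist}(z,\Sigma)$. Let
\[
\Sigma'=\{z:\ |\arg z|\le\theta+\alpha/2,\ c_2/2\le|z|\le2C_2\Phi\}.
\]
On $\partial\Sigma'$ we have $\operatorname{dist}(z,\Sigma)\gtrsim|z|$. Cauchy's formula then gives, for every polynomial $p$,
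\begin{equation}\label{cauchy}
\|p(T)\|\lesssim(1+\log\Phi)\max_{\Sigma'}|p| .
\end{equation}

Let $a$ be a small constant and $b=\Phi/a$. Since $\frac{z-a}{b-z}=\frac zb\,\frac{1-a/z}{1-z/b}$, the set $\Sigma'$ lies in the closed lens $\Delta=\{z:|\arg\frac{z-a}{b-z}|\le\alpha\}$. The exterior of $\Delta$ is mapped conformally onto the exterior of the unit disc by
\[
\Psi(z)=\frac{1+\zeta^\nu}{1-\zeta^\nu},\qquad\zeta=\frac{z-a}{z-b},
\]
and $\Psi(0)\ge\exp(2(a/b)^\nu)$. The Faber polynomial $F_m$ is the polynomial part of $\Psi^m$ at infinity; it has real coefficients. It satisfies $|F_m|\le V/\pi$ on $\Delta$, where $V$ is the total rotation of $\partial\Delta$ \cite[Chapter I, \S6]{Gaier}. Here $V\le6\pi$. The maximum principle, applied to $F_m-\Psi^m$ outside $\Delta$, gives $|F_m(0)|\ge\Psi(0)^m-7$.

Take $p=F_m/F_m(0)$ if $\Psi(0)^m\ge14$, and $p=1$ otherwise. In both cases $\max_\Delta|p|\le14\,\Psi(0)^{-m}$, and \eqref{cauchy} completes the proof.
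\end{proof}

\section{Conclusion}

Under (A1)--(A3), the coupling with the ionic model does not change the convergence rate of BDDC deluxe from that of a symmetric problem for the potentials. When $\beta$, $\Theta$ and $K$ are bounded, $O(1+\log(H/h))$ GMRES iterations suffice for a fixed tolerance, uniformly in the time step, the number of subdomains and the conductivity jumps. A four-subdomain example requires this many iterations. Face averages are needed only where the dominant medium changes.

For a consistent mass matrix our estimate requires coercivity and has an exponent larger than $1/2$. We do not know whether the exponent $1/2$ holds in that case.

\end{document}
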